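\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hs}{\overline{\mathcal{H}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dimeff}{\dim_{\mathrm{eff}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\fix}{fix}

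\title{An Exact Criterion for Dimension-Free Generalisation under Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariance is known to give a strict generalisation benefit, but the size of the benefit varies enormously. Some symmetries save a constant or polynomial factor, while others remove all dependence on the input dimension. We determine exactly when the latter happens, for arbitrary compact groups of orthogonal transformations. The answer is a single number $D$, the effective dimension of the invariant part of a polynomial kernel of degree $120$. With Gaussian inputs, feature averaging learns every bounded invariant Lipschitz function from a number of examples that depends only on $D$ and the accuracy. Conversely, at high enough accuracy every algorithm needs more than any given power of $D$. Behind this is a theorem of invariant theory: a group with $D$ independent invariant polynomials of degree at most $120$ has at most $A(D)^{\ell^2}$ of degree at most $\ell$, in any dimension. The proof uses the classification of finite simple groups. It also yields Bannai's conjecture on spherical designs that are orbits of finite groups.
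\end{abstract}

\section{Introduction}
A model with the right symmetry built in should need fewer examples. Elesedy~\cite{E}, following Elesedy and Zaidi~\cite{EZ}, proved this for kernel ridge regression. Averaging the predictor over a compact group strictly lowers its risk, and the gain is bounded below in terms of an effective dimension that depends on both the kernel and the group.

A strict benefit need not be a large one. To learn a Lipschitz function of $d$ Gaussian variables takes a number of examples that exceeds any fixed power of $d$ once the target error is small, and one would like symmetry to do something about this. Sometimes it does not: cyclic shifts save a factor of about $d$~\cite{MMM}. Sometimes it removes $d$ from the problem, as it does for sets, graphs and point clouds~\cite{DDKT,TW}. The positive results were obtained one family of groups at a time, by counting invariant polynomials in every degree. They do not say which other groups behave in the same way.

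It is not clear that this question has a finite answer. Each gain in accuracy brings in polynomials of higher degree, and a family of groups might have few invariants up to some very high degree and many beyond it. Such delays do occur: in Section~\ref{sec:examples} we give groups with only seven invariants of degree at most $7$ and unboundedly many of degree $8$. In this work we show that no delay can last beyond degree $120$. As a result, the effective dimension of~\cite{E}, evaluated for one fixed kernel, decides whether any algorithm can generalise at a rate free of the dimension.

\subsection{Summary of Contributions}
Let $G$ be a closed subgroup of $O(d)$ and let $I_\ell(G)$ be the dimension of the space $\Hs_\ell$ of invariant polynomials of degree at most $\ell$. Define
\[
    D(G) = \dimeff(\Hs_{120}) = I_{120}(G).
\]
Theorem~\ref{thm:main}, given in Section~\ref{sec:structure}, is the basis of the paper. It says that
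\[
    D(G) \le D \quad\Longrightarrow\quad I_\ell(G) \le A^{\ell^2} \ \text{ for all } \ell,
\]
where $A$ depends on $D$ but not on $d$ or $G$. The same bound holds for invariant tensors of order $\ell$.

The difficulty is that polynomials see only the fully symmetric tensors. An invariant subspace of matrices gives an invariant tensor, and different subspaces give different tensors, but after symmetrisation these may all become the same polynomial. For example, a group that is transitive on the sphere has no invariant polynomials except those in $\norm{x}^2$, whatever else it preserves. Most of our work goes into limiting this collapse.

Our results on generalisation are in Section~\ref{sec:generalisation}. Write $R_n(G)$ for the minimax risk of learning a bounded $G$-invariant function with bounded mean squared gradient from $n$ noisy examples. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
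\[
    R_n(G) \le \sqrt{\frac{2\log A}{\log n}} + \frac{2}{\sqrt n},
    \qquad\text{and}\qquad
    R_n(G) \ge \varepsilon_s \ \text{ whenever } n \le D(G)^s,
\]
where $s$ is any positive integer and $\varepsilon_s>0$ depends only on $s$. Feature averaging attains the upper bound. So a family of symmetries allows dimension-free learning \emph{if and only if} $D(G)$ is bounded on it. The exponent $\ell^2$ and the rate $(\log n)^{-1/2}$ are both best possible.

Finally, the case of smallest $D(G)$ has a consequence in combinatorics. Corollary~\ref{cor:designs} shows that for $d\ge3$ the strength of a spherical design that is an orbit of a finite group is at most an absolute constant. This was conjectured by Bannai~\cite{Bannai,HP}.

Section~\ref{sec:preliminaries} contains the setup, and we discuss earlier work in Section~\ref{sec:related}.

\section{Background and Preliminaries}\label{sec:preliminaries}
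The published results that we rely on are stated in Appendix~\ref{sec:useful}. The three lemmas of this section are proved in Appendix~\ref{sec:tame-proofs}.

\subsection{Technical Setup and Assumptions}
\paragraph{Input Space, Group and Measure}
Inputs lie in $V=\R^d$ and have the standard Gaussian distribution $\mu$. The group $G$ is any closed subgroup of $O(d)$, with Haar probability measure $\lambda$. It acts on matrices by conjugation. The orbit average $\OO f(x) = \int_G f(gx)\dd\lambda(g)$ is the orthogonal projection of $L_2(\mu)$ onto the invariant functions~\cite{EZ}.

\paragraph{The Kernel and the RKHS}
Let $\HH_\ell$ be the space of polynomials of degree at most $\ell$ with the inner product of $L_2(\mu)$. Its kernel is $k_\ell(x,y)=\sum_i e_i(x)e_i(y)$ for any orthonormal basis $\{e_i\}$. As in~\cite{E}, the invariant functions form an RKHS $\Hs_\ell=\OO\HH_\ell$ with kernel $\bar k_\ell(x,y)=\int_G k_\ell(x,gy)\dd\lambda(g)$. Its effective dimension is
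\[
    \dimeff(\Hs_\ell) = \iint \bar k_\ell(x,y)^2\dd\mu(x)\dd\mu(y) = \dim\Hs_\ell = I_\ell(G).
\]

\subsection{Tame Representations}
We call a quantity \emph{bounded} if it has an upper bound that depends only on $D$, and \emph{large} if it exceeds a suitable bounded threshold. In the lemmas, the bounds in the conclusion depend only on the bounds in the hypotheses. The letters $c,C$ denote positive absolute constants.

A representation of a compact group with character $\chi$ is \emph{tame} if there is a bounded $A$ with
\[
    \int |\chi|^{2j}\dd\lambda \le A^{j^2}\qquad\text{for all } j\ge1.
\]
Only $|\chi|$ appears, so the definition also applies to projective unitary representations. A finite $G$-set $\Omega$ is tame if its permutation character $\fix_\Omega$ is tame.

\begin{lemma}\label{lemma:calculus}
Let $K$ be a closed subgroup of a compact group $G$.
\begin{enumerate}[(a)]
\item Representations of bounded dimension are tame. Tameness passes to subrepresentations and quotients, and to sums and tensor products of boundedly many terms. If $\psi$ is tame and $|\chi|/(1+|\psi|)$ is bounded, then $\chi$ is tame.
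\item A representation of $G$ is tame if its restriction to $K$ is tame. The converse holds if $[G:K]$ is bounded.
\item If $G/K$ is finite and tame, and $W$ is a tame representation of $K$, then $\Ind_K^G W$ is tame.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemma:perm}
A finite $G$-set is tame if $G$ has boundedly many orbits on its subsets of size at most $5$.
\end{lemma}

We will meet three families of simple groups $S$. For the alternating group of degree $m$, or a compact classical Lie group with natural module of dimension $m$, put $\nu(S)=m$. For a finite classical group over a field of bounded size with natural module of dimension $m$, put $\nu(S)=2^m$.

\begin{lemma}\label{lemma:low-degree}
For $S$ in one of these families and $j$ bounded, every irreducible projective complex representation of $S$ of degree at most $\nu(S)^j$ is tame.
\end{lemma}

\section{Structure of the Invariants}\label{sec:structure}
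This section is devoted to the following result.

\begin{theorem}\label{thm:main}
For every $D$ there is a number $A\ge2$ with the following property. If $d\ge1$ and $G\le O(d)$ is closed with $I_{120}(G)\le D$, then for all $\ell\ge0$
\[
    I_\ell(G)\le A^{\ell^2}\qquad\text{and}\qquad \dim\,(V^{\otimes\ell})^G\le A^{\ell^2}.
\]
\end{theorem}

We first give three ways of producing invariant polynomials that are guaranteed to be linearly independent. We then break the group into pieces and show that any piece that is not tame produces too many invariants.

\subsection{Producing Independent Invariants}
The first lemma lets us pass to subgroups. It adapts the usual argument for the minimum size of a spherical design~\cite{DGS}.

\begin{lemma}\label{lemma:index}
If $K\le G$ is closed and has finite index, then $I_\ell(K)\le [G:K]\,I_{2\ell}(G)$.
\end{lemma}
\begin{proof}
Choose points $x_1,x_2,\dots$ and $K$-invariant polynomials $f_1,f_2,\dots$ of degree at most $\ell$ such that $f_i$ vanishes on $Gx_1\cup\dots\cup Gx_{i-1}$ and $f_i(x_i)\neq0$. Each $G$-orbit is a union of at most $[G:K]$ orbits of $K$, so this can be done as long as $(i-1)[G:K]<I_\ell(K)$. The invariant $\OO(f_i^2)$ vanishes at $x_1,\dots,x_{i-1}$ and is positive at $x_i$. These invariants are therefore linearly independent.
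\end{proof}

The second lemma says that small spaces of quadratic forms do not collapse. A condition of the same kind on $\sum_i Q_i^2$ appears in the work of Barvinok and Rudelson~\cite{BR} on quadratic equations.

\begin{lemma}\label{lemma:small}
Let $U$ be a $G$-invariant space of real symmetric matrices with Frobenius-orthonormal basis $Q_1,\dots,Q_u$. Suppose that the invariant matrix $\sum_iQ_i^2$ is scalar and that $2u^2<d$. Then $U$ has at most $I_4(G)$ irreducible summands.
\end{lemma}
\begin{proof}
For $X\sim\mu$ let $\Gamma_{ij}=\langle Q_iX,Q_jX\rangle$. Then $\E\Gamma$ is the identity and, since $\sum_iQ_i^2=(u/d)I$,
\[
    \E\norm{\Gamma-\E\Gamma}_{\mathrm F}^2\le 2\sum_{i,j}\norm{Q_iQ_j}_{\mathrm F}^2=2\tr\Big[\Big(\sum_iQ_i^2\Big)^2\Big]=\frac{2u^2}{d}<1.
\]
So at some $x$ the vectors $Q_ix$ are linearly independent. The equivariant map that sends $x$ to the projection of $xx^\top$ on $U$ is a submersion there, and its image contains an open set. Split $U$ into orthogonal irreducible summands. The squared norms of the components are linearly independent on any open set, so they pull back to independent quartic invariants.
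\end{proof}

Large spaces of quadratic forms do satisfy polynomial relations. The third lemma avoids these by taking sixth powers.

\begin{lemma}\label{lemma:powers}
There is an absolute constant $\delta>0$ for which the following holds. Let $(Q_\alpha)_{\alpha\in\Omega}$ be complex symmetric matrices with trace zero and operator norm at most $1$. Suppose that for some $r>0$ and all $\alpha,\beta$,
\[
    \tr(Q_\alpha Q_\beta^*)=r\,\mathbf 1\{\alpha=\beta\},\qquad
    \sum_{\gamma\neq\alpha}\big|\tr(Q_\alpha Q_\gamma)/r\big|^6\le\delta,\qquad
    |\Omega|\le\delta r^3 .
\]
Then the polynomials $P_T(x)=\prod_{\alpha\in T}|x^\top Q_\alpha x|^6$, for $T\subset\Omega$ with $|T|\le5$, are linearly independent. In particular, a group $K\le O(d)$ that permutes the functions $|x^\top Q_\alpha x|$ has at most $I_{60}(K)$ orbits on such subsets.
\end{lemma}
\begin{proof}
Multiplying by phases, we may assume $\tr Q_\alpha^2\ge0$. Sets of different sizes give homogeneous polynomials of different degrees, so fix the size. Given $T$, let $X$ be centred Gaussian with covariance
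\[
    \Sigma=I+\tfrac1{10}\sum_{\alpha\in T}(Q_\alpha+\overline{Q_\alpha}),\qquad 0\preceq\Sigma\preceq2I,
\]
and put $z_\beta=10\,X^\top Q_\beta X/r$. Let $v_\beta=1+\tr(Q_\beta^2)/r\ge1$ for $\beta\in T$ and $v_\beta=0$ otherwise. From $\E z_\beta=10\tr(Q_\beta\Sigma)/r$ we get $\norm{\E z-v}_6\le5\delta^{1/6}$. The centred Gaussian quadratic form $X^\top Q_\beta X-\tr(Q_\beta\Sigma)$ has sixth absolute moment at most $C\norm{Q_\beta}_{\mathrm F}^6=Cr^3$, so
\[
    \E\norm{z-\E z}_6^6\le C|\Omega|r^{-3}\le C\delta .
\]
For small $\delta$ there is thus a point $x_T$ at which $\norm{z-v}_6\le1/3$. At this point $\sum_{\beta\notin T}|z_\beta|^6\le\frac1{64}\min_{\alpha\in T}|z_\alpha|^6$. Summing over the other sets $T'$ of the same size gives
\[
    \sum_{T'\neq T}P_{T'}(x_T)\le\big((1+\tfrac1{64})^5-1\big)P_T(x_T)<P_T(x_T).
\]
The matrix $(P_{T'}(x_T))$ is strictly diagonally dominant, hence invertible. For the last claim, sum $P_T$ over each orbit.
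\end{proof}

\subsection{Induced Structure of the Matrix Algebra}
Call $G$ \emph{primitive} if $V$ has no orthogonal decomposition into two or more nonzero subspaces that are permuted by $G$. A primitive group is irreducible. By an \emph{algebra} we mean a real subalgebra of $\End(V)$ that contains $I$ and is closed under transposition. If an automorphism of an algebra $\B$ is conjugation by an orthogonal matrix in $\B$, we call that matrix a \emph{lift} of it. The next lemma is a real form of the reduction of Clifford and Aschbacher (see~\cite{Asch,GT}).

\begin{lemma}\label{lemma:factors}
Let $G$ be primitive. There is an invariant algebra $F$ isomorphic to $\R$ or $\C$ and a decomposition
\[
    \End_F(V)=\B_1\otimes_F\dots\otimes_F\B_t
\]
into central simple $F$-algebras $\B_i\ne F$ that are permuted by $G$. The stabiliser $G_i$ of $\B_i$ preserves no algebra strictly between $F$ and $\B_i$. Each factor has one of two types.
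\begin{itemize}
\item \emph{Heisenberg type.} The image of $G_i$ in $\Aut(\B_i)$ has an elementary abelian normal $p$-subgroup $E$. Its lifts $w_a$, $a\in E$, form an $F$-basis of $\B_i$, and their commutators are scalars that define a nondegenerate pairing on $E$.
\item \emph{Simple type.} That image has a normal subgroup $S$ whose lifts span $\B_i$, and $S$ is a nonabelian finite simple group or a connected compact simple Lie group. The $F$-linear part of the image embeds in $\Aut(S)$.
\end{itemize}
\end{lemma}
\begin{proof}
Algebras are semisimple. The primitive central idempotents of an invariant algebra are orthogonal projections permuted by $G$, so every invariant algebra is simple. Let $F$ be a maximal commutative invariant algebra. Every invariant algebra between $F$ and $\End_F(V)$ is then central simple over $F$, and $\End_F(V)$ is the tensor product of that algebra and its centraliser. Repeating this, $\End_F(V)$ is a tensor product of invariant algebras that are minimal among those strictly containing $F$. Let $\B$ be one of them.

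Let $\Gamma$ be the image of $G$ in $\Aut(\B)$ and $\Gamma_0$ its $F$-linear part, which has index at most $2$. Elements of $\Gamma_0$ have lifts, by the Skolem--Noether theorem. We have $\Gamma_0\neq1$. Otherwise some symmetric or skew element outside $F$ would be an eigenvector of $\Gamma$, and it would generate with $F$ a larger commutative invariant algebra. By minimality, the lifts of any nontrivial normal subgroup $N$ of $\Gamma$ contained in $\Gamma_0$ span $\B$.

If $\Gamma$ is finite, take $N$ minimal. If $\Gamma$ is infinite, take $N$ to be its identity component. This is semisimple, because the lifts of its central torus would span a commutative invariant algebra.

Suppose $N$ is abelian, hence elementary abelian. Its lifts commute up to scalars, and a lift that commutes with all the others lies in $F$. So the pairing is nondegenerate. The lifts are eigenvectors of $N$ with distinct characters, and therefore form a basis. Thus $\B$ has Heisenberg type.

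Otherwise $N$ is generated by commuting simple subgroups $S_i$ that are permuted by $G$. Since $S_i$ is perfect, the lifts of any element of $\Gamma_0$ that centralises $S_i$ commute with the lifts of $S_i$. So the algebras $\B_i$ spanned by the lifts of the $S_i$ commute. They generate $\B$, so each has centre $F$ and $\B$ is their tensor product. The same observation shows that $S_i$ has trivial centraliser among the $F$-linear automorphisms of $\B_i$. Finally, a $G_i$-invariant algebra strictly between $F$ and $\B_i$ would generate, with its translates, a $G$-invariant algebra strictly between $F$ and $\B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
It is enough to show that $V$ is tame. Indeed, $\HH_\ell$ and $V^{\otimes\ell}$ both embed in $(\R\oplus V)^{\otimes\ell}$, whose invariants have dimension $\int(1+\chi_V)^\ell\dd\lambda$.

\paragraph{Step 1: reduction to primitive groups.}
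Each irreducible summand of $V$ contributes a quadratic invariant, so there are at most $D$ summands. Each inherits the hypothesis, so assume $V$ is irreducible. Take an orthogonal decomposition $V=\bigoplus_{\alpha\in\Omega}W_\alpha$ permuted by $G$ with as many terms as possible. Then $V=\Ind_K^GW$, where the stabiliser $K$ of a term $W$ acts primitively on it.

Write $x_\alpha$ for the components of $x$. The products $\prod_{\alpha\in T}\norm{x_\alpha}^2$ are linearly independent, so $G$ has at most $D$ orbits on subsets of $\Omega$ of size at most $5$. By Lemma~\ref{lemma:perm}, $\Omega$ is tame. Choose $g_\alpha$ with $g_\alpha W=W_\alpha$. A $K$-invariant polynomial $f$ on $W$ with $f(0)=0$ is the restriction of the $G$-invariant polynomial $\sum_\alpha f(g_\alpha^{-1}x_\alpha)$. So the action of $K$ on $W$ inherits the hypothesis.

By Lemma~\ref{lemma:calculus}(c) we may assume that $G$ is primitive, and we use the notation of Lemma~\ref{lemma:factors}. We may also assume that $d$ is large. Dimensions are over $\R$ unless stated otherwise.

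\paragraph{Step 2: the number of factors is bounded.}
Since $\dim_F\B_i\ge4$, we have $t\le\log_2d$ and $\prod_i\dim\B_i\le d^3$. Let $s=2D+2$ and call a factor small if its dimension is at most $d^{1/(4s)}$. At most $12s$ factors are not small.

Suppose there are at least $s$ small factors. For $j=2,4,\dots,s$, take the span of all products of $j$ elements of $F$-trace zero from $j$ distinct small factors, and let $U_j$ be its symmetric part. These spaces are invariant and their sum is direct. They are nonzero, because each factor contains a nonzero skew element of $F$-trace zero, and a product of an even number of commuting skew elements is symmetric. Their total dimension is at most $s\,t^sd^{1/4}<\sqrt{d/2}$. As $V$ is irreducible, every invariant symmetric matrix is scalar. Lemma~\ref{lemma:small} now gives $D+1\le I_4(G)$, a contradiction. Hence $t\le13s$.

Let $G_0$ consist of the $F$-linear elements of $G$ that preserve every factor. It has index at most $2\,t!$, so Lemma~\ref{lemma:index} gives
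\[
    I_{60}(G_i)\le I_{60}(G_0)\le D':=2\,t!\,D .
\]
On $G_0$ we have $\chi_V^2\le4\prod_i|\chi_{\B_i}|$. By Lemma~\ref{lemma:calculus} it remains to prove that each $\B=\B_i$ is a tame representation of $G_i$. We may assume that $\dim\B$ is large.

\paragraph{Step 3: Heisenberg type.}
The group $G_i$ permutes the $w_a$ up to scalars, so $|\chi_\B|\le2\fix_E$ and it suffices to show that the set $E$ is tame. For $a\ne0$, the matrix $w_a$ is conjugate to a nontrivial multiple of itself, so its $F$-trace is zero.

If $F=\R$, the commutators are $\pm1$ and so $p=2$. Let $\Omega$ be the set of $a\neq0$ for which $w_a$ is symmetric, and put $Q_a=w_a$.

If $F=\C$, let $\Omega=(E\setminus\{0\})/\pm$ and choose a representative $a$ of each pair. Define $Q_a$ by $x^\top Q_ax=\langle w_ax,x\rangle_F$, using the Hermitian product of $V$ over $F$. Explicitly, $Q_a=H_1+iH_2$, where $H_1$ and $H_2$ are the Hermitian real and imaginary parts of $w_a$ viewed as real matrices. Then $Q_a$ is unitary, $\tr(Q_aQ_b^*)=2\tr_F(w_aw_b^{-1})$ and $\tr(Q_aQ_b)=2\tr_F(w_aw_b)$.

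In both cases $\tr(Q_aQ_b^*)=\tr(Q_aQ_b)=0$ for distinct $a,b\in\Omega$, and $|\Omega|\le d^2$. So Lemma~\ref{lemma:powers} applies with $r=d$. The group $G_i$ permutes the functions $|x^\top Q_ax|$, so it has at most $D'$ orbits on subsets of $\Omega$ of size at most $5$. By Lemma~\ref{lemma:perm}, $\Omega$ is tame.

If $F=\C$ then $\fix_E\le1+2\fix_\Omega$ and we are done. If $F=\R$ then $\Omega$ is the set of nonzero singular vectors of the nondegenerate quadratic form given by the sign of $w_a^2$. These vectors span $E$, as $E$ is large. So for nonsingular $a$ there is a singular $b$ that pairs nontrivially with $a$, and then $a+b$ is singular. Thus $E$ is an equivariant image of $(\Omega\cup\{0\})^2$, and is tame.

\paragraph{Step 4: simple type, the field is bounded.}
Suppose $S$ is finite of Lie type over $\F_q$, of characteristic $p$. We show that $q$ is bounded, using the facts collected in Lemma~\ref{lemma:lie-facts}. Assume that $q$ is large.

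First let $S$ be a Suzuki or Ree group. The algebra $\B\otimes_F\C$ is a full matrix algebra of degree at least $(q-1)/2$, so $\B$ contains at least $(q-1)/4$ mutually orthogonal nonzero projections $e$. The kernel of the action of $G_0$ on $\B$ has index at most $2\,t!\,q^{27}$ in $G$ and fixes every $\norm{ex}^2$. Products of $30$ of these give it at least $cq^{30}$ independent invariants of degree $60$. By Lemma~\ref{lemma:index}, $q$ is bounded.

For the other types, let $(U_\alpha)_{\alpha\in\Omega}$ be the long root subgroups of $S$. The commutator subgroup $\hat S$ of the group of lifts of $S$ is a finite perfect central extension of $S$, with centre of order prime to $p$. So each $U_\alpha\cong(\F_q,+)$ lifts uniquely to a subgroup of $\hat S$. Let $\pi_{\alpha,\psi}$ be the projection of $V\otimes\C$ onto the eigenspace of a character $\psi$ of $U_\alpha$. Fix a character $\theta$ of $\F_q^\times$ of order greater than $4$ with $\theta(-1)=1$. For each $\alpha$ choose a nontrivial $\psi$ and put
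\[
    Q_\alpha=\sum_{y\in\F_q^\times}\theta(y)\,\pi_{\alpha,\psi(y\,\cdot)} .
\]
This matrix has operator norm $1$, and it is symmetric because $\pi_{\alpha,\psi}^\top=\pi_{\alpha,\bar\psi}$. Another choice of $\psi$ multiplies it by a phase, so $S$ permutes the $Q_\alpha$ up to phases. We check the remaining hypotheses of Lemma~\ref{lemma:powers}.

For $\alpha\neq\beta$, conjugation by the element $h(y)$ of Lemma~\ref{lemma:lie-facts}(c) multiplies $Q_\alpha$ by $\theta(y)^2$ and $Q_\beta$ by $\theta(y)^e$, where $1\le2-e\le4$. Since $\theta$ has order greater than $4$, it follows that $\tr Q_\alpha=0$ and $\tr(Q_\alpha Q_\beta^*)=0$. In particular $|\Omega|\le d^2$.

Next, $r=\tr(Q_\alpha Q_\alpha^*)$ is the codimension of the fixed space of $U_\alpha$. The group $\hat S$ fixes no nonzero vector and is generated by at most $\log_2|S|$ of the $U_\alpha$. Hence
\[
    r\ge\frac{d}{\log_2|S|}\ge\frac{c\,|\Omega|^{1/2}}{\log^2|\Omega|},
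\]
and $|\Omega|\le\delta r^3$ because $|\Omega|>q$ is large.

Finally, Bessel's inequality for $\overline{Q_\alpha}$ gives $\sum_\gamma|\tr(Q_\alpha Q_\gamma)/r|^2\le1$. The terms are constant on the orbits of the normaliser of $U_\alpha$, so each term with $\gamma\neq\alpha$ is at most $1/q$. The sum of their cubes is at most $q^{-2}\le\delta$.

Let $K\le G_0$ consist of the elements that act on $\B$ as elements of $S$. Then $[G:K]\le C\,t!\,q\log q$, and the sum of the $P_T$ over any $S$-orbit is $K$-invariant. By Lemmas~\ref{lemma:index} and~\ref{lemma:powers}, $S$ has at most $CD'q\log q$ orbits on $5$-subsets of $\Omega$.

On the other hand, $\Omega$ contains the $q+1$ Sylow $p$-subgroups of a subgroup $SL_2(q)$ or $PSL_2(q)$, and any two of them generate it. An element of $S$ that maps five of them to five of them therefore normalises this subgroup, and permutes the $q+1$ as an element of $P\Gamma L_2(q)$. So there are at least $\binom{q+1}{5}/(q^3\log_2q)\ge cq^2/\log q$ orbits. Comparing the two counts, $q$ is bounded.

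\paragraph{Step 5: simple type, the degree is small.}
If $S$ is finite then it is large, because $\dim\B\le2|S|$. By Step 4 and the classification of finite simple groups, it is alternating or classical over a bounded field, with $m$ large. Let $\nu=\nu(S)$, and put $\nu=2$ if $S$ is an exceptional Lie group.

Let $M\subset\B$ be the $F$-span of $I$ and the lifts of the $3$-cycles, of the long root elements or of the Lie algebra of $S$, as appropriate. This space is $G_i$-invariant, is closed under transposition and generates $\B$. Its dimension is at most a bounded power of $\nu$. Let $J_0$ be the symmetric part of the span of the products of three elements of $M$.

We claim that $J_0$ contains a non-scalar matrix. If $F=\C$ this holds because $M$ is spanned over $F$ by symmetric elements. Suppose that $F=\R$ and $J_0=\R I$. Then the skew part of $M$ has a basis $e_1,e_2,\dots$ of anticommuting elements with square $-I$. For $j\ge3$ the product $e_1e_2e_j$ is symmetric, hence scalar. So $\dim\B\le4$, which we have excluded.

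Now define an increasing sequence of $G_i$-invariant spaces of symmetric matrices by
\[
    J_{j+1}=\operatorname{span}\{b_1b_2b_3b_4+b_4b_3b_2b_1:\ b_1,\dots,b_4\in J_j\},
\]
and let $J=J_{D'}$. Since $\dim J_{j+1}\le(\dim J_j)^4$, the dimension of $J$ is at most a bounded power of $\nu$. There are two cases.
\begin{itemize}
\item The sequence increases strictly up to $J$. Then $J$ has more than $D'\ge I_4(G_i)$ irreducible summands. A $G_i$-invariant symmetric element of $\B$ commutes with the lifts of $S$, so is scalar. Lemma~\ref{lemma:small} therefore forces $2(\dim J)^2\ge d\ge(\dim\B)^{1/2}$.
\item The sequence has stabilised. By Theorem~\ref{thm:cohn}, $J$ is the whole symmetric part of the algebra $\B'$ that it generates. The algebra $F\B'$ is $G_i$-invariant and differs from $F$, so it equals $\B$. In a sum of matrix algebras over $\R$, $\C$ and the quaternions, the symmetric part has at least a quarter of the dimension. So $\dim J\ge\dim\B/8$.
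\end{itemize}
In either case $\dim\B$ is at most a bounded power of $\nu$. This excludes the exceptional Lie groups. The algebra $\B\otimes_F\C$ is the endomorphism algebra of an irreducible projective representation of $S$, which is tame by Lemma~\ref{lemma:low-degree}. So $\B$ is tame for $S$, and by Lemma~\ref{lemma:calculus}(b) it is tame for $G_i$. This completes the proof. \qed

\subsection{A Consequence for Spherical Designs}
A finite subset of the unit sphere is a \emph{spherical design of strength $\ell$} if every polynomial of degree at most $\ell$ has the same mean on it as on the sphere.

\begin{corollary}\label{cor:designs}
There is an absolute constant $\ell_0$ such that every finite subgroup of $O(d)$, $d\ge3$, has an invariant polynomial of degree at most $\ell_0$ that is not constant on the unit sphere. Hence none of its orbits is a spherical design of strength $2\ell_0$.
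\end{corollary}
\begin{proof}
If $f$ is such an invariant, then $(f-f(x))^2$ vanishes on the orbit of $x$ and has positive mean on the sphere. This gives the second claim.

For the first, we may assume that all invariants of degree at most $120$ are constant on the sphere. Then $D(G)=61$ and $G$ is primitive, so the proof above applies with absolute bounds. Call a matrix \emph{good} if its $G$-orbit has at most $d^C$ elements. After enlarging $C$, products of boundedly many good matrices are good.

Each factor $\B$ is spanned by good matrices. Indeed, $F$ is spanned by good matrices. In Heisenberg type use the lifts with $w^{2p}=I$. In simple type with $S$ bounded use the elements of $\hat S$. For large $S$, the lifts to $\hat S$ of the $3$-cycles or long root elements are good, because $\nu\le d^C$ by Lemmas~\ref{lemma:lie-facts}(b) and~\ref{lemma:alternating}. The invariant spaces $M\subset M^2\subset\cdots$ increase strictly until they reach $\B$. Being tame, $\B$ has boundedly many irreducible summands, so this takes boundedly many steps.

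As $t$ is bounded, good matrices span $\End_F(V)$. This algebra contains a non-scalar symmetric matrix because $d\ge3$. So there is a good symmetric $Q$ with trace zero and operator norm $1$. Consider the invariants $f_j(x)=\sum_{Q'}(x^\top Q'x)^j$, summed over the orbit of $Q$. On the unit sphere $f_{2j}$ has maximum at least $1$, while its mean is at most $d^{C-j}$ times a constant depending on $j$. So it is not constant for a fixed $j>C$ and $d$ large. If $d$ is bounded, the orbit has a bounded size $N$. Then $f_1,\dots,f_N$ cannot all be constant, since $x^\top Qx$ would take finitely many values on the sphere.
\end{proof}

\section{Generalisation}\label{sec:generalisation}
We now apply Theorem~\ref{thm:main} to regression. The training data are $n$ independent pairs with $X_i\sim\mu$ and $Y_i=f^*(X_i)+\xi_i$, where the $\xi_i$ are standard Gaussian and independent of the inputs. Let $\mathcal F(G)$ be the set of $G$-invariant, locally Lipschitz functions with $|f|\le1$ and $\int\norm{\nabla f}^2\dd\mu\le1$. It contains every invariant $1$-Lipschitz function with values in $[-1,1]$. The minimax risk is
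\[
    R_n(G)=\inf_{\hat f}\sup_{f^*\in\mathcal F(G)}\E\norm{\hat f-f^*}_{L_2(\mu)}^2,
\]
where the infimum is over all estimators, which may depend on $G$.

\subsection{Feature Averaging}
Consider the predictor
\[
    f(x)=\frac1n\sum_{i=1}^nY_i\,k_\ell(x,X_i).
\]
It is the limit, as the ridge parameter $\rho$ tends to infinity, of $\rho/n$ times the kernel ridge regression solution. It does not use the group. Following~\cite{E}, we impose invariance after training by replacing $f$ with $\OO f$.

\begin{theorem}\label{thm:upper}
Let $D(G)\le D$, let $A$ be as in Theorem~\ref{thm:main} and let $n\ge2$. With $\ell=\lfloor\sqrt{\log n/(2\log A)}\rfloor$, every $f^*\in\mathcal F(G)$ satisfies
\[
    \E\norm{\OO f-f^*}_{L_2(\mu)}^2\le\sqrt{\frac{2\log A}{\log n}}+\frac2{\sqrt n}.
\]
\end{theorem}
\begin{proof}
Let $\{e_j\}$ be an orthonormal basis of $\Hs_\ell$. The coefficient of $e_j$ in $\OO f$ is $\frac1n\sum_iY_ie_j(X_i)$. It has mean $\langle f^*,e_j\rangle$ and variance at most $2/n$. Let $f^*_u$ be the component of degree $u$ in the Hermite expansion of $f^*$. Each component is invariant, and $\sum_uu\norm{f_u^*}^2=\int\norm{\nabla f^*}^2\dd\mu\le1$. So the risk is at most $1/(\ell+1)+2I_\ell(G)/n$. By Theorem~\ref{thm:main}, $I_\ell(G)\le\sqrt n$.
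\end{proof}

The averaging is essential. Each coefficient of $f$ orthogonal to $\Hs_\ell$ has variance at least $1/n$. The expected generalisation gap between $f$ and $\OO f$ is therefore at least $\big(\binom{d+\ell}{\ell}-I_\ell(G)\big)/n$.

\subsection{A Lower Bound for Every Algorithm}
We use Fano's inequality in the following form. Suppose $N\ge2$ targets have pairwise $L_2(\mu)$ distances between $2\eta$ and $\kappa$. Then every estimator has risk at least
\begin{equation}\label{eq:fano}
    \eta^2\Big(1-\frac{n\kappa^2/2+\log2}{\log N}\Big)
\end{equation}
on one of them.

\begin{theorem}\label{thm:lower}
For each integer $s\ge1$ there is $\varepsilon_s>0$ such that $R_n(G)\ge\varepsilon_s$ for every $d$, every closed $G\le O(d)$ and every $n\le D(G)^s$. This remains true if the target is known to be $1$-Lipschitz.
\end{theorem}
\begin{proof}
We first find many invariants. Let $u$ be the largest number of algebraically independent elements of $\Hs_{120}$. A basis of $\Hs_{120}$ defines a polynomial map of generic rank $u$. Choose an affine $u$-plane on which it still has rank $u$ at some point. The image of the plane is Zariski dense in the image of $V$, so restriction to the plane is injective on $\Hs_{120}$. Hence $D(G)\le(u+1)^{120}$. Take monomials of degree at most $120s$ in $u$ algebraically independent invariants. With $\ell=120^2s$ this gives
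\[
    L:=I_\ell(G)\ge\frac{(u+1)^{120s}}{(120s)!}\ge\frac{n}{(120s)!}.
\]

Next we make these invariants Lipschitz, by a truncation of Lusin type (compare~\cite{ABT}). For $h$ in the unit ball of $\Hs_\ell$ put $b(x)^2=\sum_{j\le\ell}\norm{\nabla^jh(x)}_{\mathrm F}^2$. The Hermite expansion gives $\E\norm{\nabla^jh}_{\mathrm F}^2\le\ell!$. By Gaussian hypercontractivity and Minkowski's inequality, $\E b^4$ is at most a constant depending only on $\ell$. On the closed invariant set $Z=\{b\le R\}$ we have $|h|\le R$. Moreover $h$ is $2R$-Lipschitz on $Z$: use Taylor's formula for points at distance at most $1$, and $|h|\le R$ for the rest. Let $\tilde h(x)$ be $\inf_{y\in Z}(h(y)+2R\norm{x-y})$ clipped to $[-R,R]$. This function is invariant, is $2R$-Lipschitz and agrees with $h$ on $Z$. So
\[
    \norm{h-\tilde h}_{L_2(\mu)}^2\le4\E\big[b^2\mathbf 1\{b>R\}\big]\le4R^{-2}\E b^4\le16^{-2}
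\]
for an $R$ that depends only on $\ell$.

The unit ball of $\Hs_\ell$ contains $4^L$ points $h$ at pairwise distances at least $1/4$. Let $\kappa^2=1/(2\,(120s)!)$. The functions $\kappa\tilde h/(2R)$ are $1$-Lipschitz members of $\mathcal F(G)$, with pairwise distances between $\kappa/(16R)$ and $\kappa$. Since $n\kappa^2/2\le L/4$, the bracket in~\eqref{eq:fano} is at least $1/4$. We may take $\varepsilon_s=\frac14(\kappa/(32R))^2$.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:upper} and~\ref{thm:lower} together give the criterion of the title.

\begin{corollary}
For any family of closed groups $G\le O(d)$, with $d$ allowed to vary, the following are equivalent.
\begin{enumerate}[(i)]
\item $\sup_GD(G)<\infty$.
\item For every $\ell$, the rank of the invariant kernel $\bar k_\ell$ has a finite supremum over the family.
\item $\sup_GR_n(G)\to0$ as $n\to\infty$.
\item Feature averaging has risk $O((\log n)^{-1/2})$, uniformly over $G$ and $f^*\in\mathcal F(G)$.
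\end{enumerate}
\end{corollary}

\subsection{Examples}\label{sec:examples}
The degree $120$ cannot be replaced by $7$. Let $d=q+1$ for a prime power $q$, and let $G$ be generated by all sign changes of coordinates and by $PGL_2(q)$ permuting the coordinates. Invariants involve only even powers and $PGL_2(q)$ is $3$-transitive, so $I_7(G)=7$. However, $I_8(G)$ is at least the number of orbits on $4$-subsets, which is at least $(q-2)/24$.

The next example shows that the exponent $\ell^2$ and the rate in Theorem~\ref{thm:upper} cannot be improved.

\begin{proposition}
Let $G_m=GL_m(\F_2)$ permute $2^m$ coordinates indexed by $\F_2^m$. Then $\sup_mD(G_m)<\infty$, while $\sup_mI_\ell(G_m)\ge2^{c\ell^2}$ and $\sup_mR_n(G_m)\ge c/\sqrt{\log n}$ for all $n\ge2$.
\end{proposition}
\begin{proof}
The orbit of a tuple of vectors is determined by its linear relations, which gives the first claim.

Let $\ell=2j$ with $j$ large. Consider the $\ell$-sets made of the first $j$ basis vectors, their sum, and $j-1$ further nonzero vectors of their span. There are $\binom{2^j-j-2}{j-1}$ of these, and each orbit contains at most $(2j)^j$. So they meet $L\ge2^{j^2/2}$ orbits. For each such orbit $o$ put $h_o(x)=|o|^{-1/2}\sum_{T\in o}\prod_{v\in T}x_v$. These are orthonormal invariants in the $\ell$th Wiener chaos, which gives the second claim.

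Split one of these sets into two nonempty parts, of ranks $r_1$ and $r_2$. Their spans intersect nontrivially, so $r_1+r_2>j$. Fix $j$ and let $m\to\infty$. Each flattening of the coefficient tensor of $h_o$ is a multiple $O(2^{-mj/2})$ of a sum of at most $\ell!$ zero-one matrices. Such a matrix has row sums at most $2^{m(j-r_1)}$ and column sums at most $2^{m(j-r_2)}$. By Schur's test the flattening has operator norm $O(2^{-m/2})$, so all nontrivial contractions tend to zero. By the fourth moment theorem~\cite[Theorems 5.2.7 and 6.2.3]{NP}, the $h_o(X)$ converge jointly to independent standard Gaussians.

Choose $e^{cL}$ unit vectors $v\in\R^L$ with pairwise inner products at most $1/2$. The functions $\ell^{-1/2}\sin(\sum_ov_oh_o)$ lie in $\mathcal F(G_m)$. Their squared distances are at most $4/\ell$ and converge to $2(\sinh1-\sinh\langle v,v'\rangle)/(e\ell)\ge c/\ell$. For $j=\lceil C\sqrt{\log n}\,\rceil$ and $m$ sufficiently large, \eqref{eq:fano} gives $R_n(G_m)\ge c/\ell$.
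\end{proof}

\section{Related Work}\label{sec:related}
Strict benefits of invariance were established for linear models in~\cite{EZ} and for kernel ridge regression in~\cite{E}. We take feature averaging and the effective dimension from the latter. Mei, Misiakiewicz and Montanari~\cite{MMM} obtain gains that are polynomial in $d$ for groups such as cyclic shifts. Bietti, Venturi and Bruna~\cite{BVB} and Tahmasebi and Jegelka~\cite{TJ} identify the gain as $n\to\infty$ on a fixed input space, in terms of the order of the group or the dimension and volume of the quotient. Our question concerns the opposite order of limits, in which $n$ is fixed and $d$ grows.

The closest works in learning theory are those of D\'iaz, Drusvyatskiy, Kendrick and Thomas~\cite{DDKT} and of Tahmasebi and Weber~\cite{TW}. The first shows that the rank of invariant polynomial kernels is independent of dimension for sets, graphs and point clouds. The second derives dimension-free minimax rates for sets and graphs from such counts. Our passage from counts to rates is the same standard truncation argument. These works treat specific nested sequences of groups, for which they have more precise counts than ours. We make no assumption on the groups and obtain a condition that is both necessary and sufficient.

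In group theory, Kantor, Liebeck and Macpherson~\cite{KLM} classified the primitive permutation groups with few orbits on $5$-tuples, and Cherlin and Hrushovski~\cite{CH} developed this into a general structure theory. For permutation groups Theorem~\ref{thm:main} follows quickly from their work, because orbit sums of monomials are automatically independent. For linear groups, Guralnick and Tiep~\cite{GT} proved Larsen's conjecture, which describes the subgroups of a classical group that have no additional invariant tensors of order $8$. Their hypothesis is an exact equality for all tensors, whereas ours is an arbitrary bound on the symmetric ones. The descent in our proof of Lemma~\ref{lemma:low-degree} follows the idea behind the character levels of Guralnick, Larsen and Tiep~\cite{GLT}. Bannai's conjecture~\cite{Bannai} is discussed by de la Harpe and Pache~\cite{HP}, and we do not know of an earlier proof.

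\section{Discussion}
We have shown that one effective dimension decides whether an orthogonal symmetry makes generalisation dimension-free, and that feature averaging achieves this whenever any method can. Theorem~\ref{thm:main} also bounds invariant tensors, so the conclusion carries over to inputs with any fixed number of channels. It likewise bounds the number of parameters in an equivariant linear layer between tensors of fixed order. These algebraic statements do not depend on the input distribution, although our risk bounds assume that it is Gaussian.

Several questions remain. The smallest degree that can replace $120$ lies between $8$ and $120$, and we have not determined it. We have made no attempt to control how $A$ grows with $D$, so our upper bound says little when $D(G)$ grows with $d$. Finally, we have treated the orbit average as given, and the cost of computing it is a separate matter.

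\appendix
\section{Useful Results}\label{sec:useful}
Besides the classification of finite simple groups, we use the following known results.

\begin{theorem}[\cite{KLM}; see also~\cite{CH}]\label{thm:klm}
For every $D$ there is $A$ such that a finite primitive permutation group with at most $D$ orbits on $5$-tuples has at most $A^{j^2}$ orbits on $j$-tuples, for all $j$.
\end{theorem}
This is the counting form of the classification in~\cite{KLM}. Apart from finitely many, the groups listed there are built from boundedly many copies of an alternating group on subsets of bounded size, a classical group over a bounded field on subspaces of bounded dimension, or an affine group over such a classical group. The count follows from Witt's lemma.

\begin{theorem}[Cohn~\cite{Cohn}]\label{thm:cohn}
Let $J$ be a space of real symmetric matrices that contains $I$ and is closed under $(b_1,b_2,b_3,b_4)\mapsto b_1b_2b_3b_4+b_4b_3b_2b_1$. Then $J$ contains every symmetric element of the algebra that it generates.
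\end{theorem}

\begin{lemma}[\cite{GLS,LS}]\label{lemma:lie-facts}
With finitely many exceptions, a finite simple group $S$ of Lie type over $\F_q$, of characteristic $p$, has the following properties.
\begin{enumerate}[(a)]
\item The Schur multiplier has order prime to $p$ and at most $Cq$, and $|\Out S|\le Cq\log q$. For Suzuki and Ree groups, $|\Aut S|\le q^{27}$.
\item A nontrivial projective complex representation has degree at least $(q-1)/2$. If $S$ is classical with natural module of dimension $m$, the degree is at least $2^{cm}$.
\item If $S$ is not a Suzuki or Ree group, its long root subgroups $(U_\alpha)_{\alpha\in\Omega}$ are one-dimensional $\F_q$-spaces, which $S$ permutes transitively and linearly, and $\log|S|\le C\log^2|\Omega|$. They include the Sylow $p$-subgroups of a subgroup $SL_2(q)$ or $PSL_2(q)$. Each orbit of the normaliser of $U_\alpha$ on $\Omega\setminus\{\alpha\}$ has at least $q$ elements. For $\alpha\neq\beta$ there are $e\in\{1,0,-1,-2\}$ and elements $h(y)\in S$, $y\in\F_q^\times$, that act on $U_\alpha$ as $y^2$ and on $U_\beta$ as $y^e$.
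\end{enumerate}
\end{lemma}
The last two statements come from the Bruhat decomposition. Each orbit contains a nontrivial Bruhat cell. Any pair is conjugate to the root subgroups of two distinct long roots $a,b$, and one takes $h=a^\vee$ and $e=\langle b,a^\vee\rangle$.

\begin{lemma}[Schur; Rasala~\cite{Rasala}]\label{lemma:alternating}
Fix $j$ and let $m$ be sufficiently large. An irreducible projective representation of the alternating group of degree $m$ with dimension at most $m^j$ is linear, and occurs in the $j$th tensor power of the natural permutation representation. If it is nontrivial, its dimension is at least $m-1$.
\end{lemma}

\section{Results Leading to Theorem~\ref{thm:main}}\label{sec:tame-proofs}

\begin{proof}[Proof of Lemma~\ref{lemma:calculus}]
For a representation $W$ we have $\int|\chi_W|^{2j}\dd\lambda=\dim\End_G(W^{\otimes j})$. This does not increase on passing to a subrepresentation. On restricting to $K$ it does not decrease, and it grows by a factor of at most $[G:K]$. The rest of (a) follows from the inequalities of Minkowski and H\"older.

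For (c), let $\chi$ be the induced character and $\varphi=\fix_{G/K}$. Then $\chi(g)$ is a sum of $\varphi(g)$ values of conjugates of $\chi_W$. For even $u$, the power mean inequality and then Cauchy--Schwarz give
\[
    \E_G|\chi|^u\le\E_K\big[\varphi^{u-1}|\chi_W|^u\big]\le\big(\E_G\,\varphi^{2u}\big)^{1/2}\big(\E_K|\chi_W|^{2u}\big)^{1/2},
\]
where we used $\E_K\varphi^{2u-2}=\E_G\varphi^{2u-1}\le\E_G\varphi^{2u}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:perm}]
There are boundedly many orbits on $5$-tuples, and we may assume the action is transitive. Take a maximal chain $K_0<K_1<\dots<K_u=G$ above a point stabiliser $K_0$. Each $K_i$ is a union of double cosets of $K_0$, so $u$ is less than the number of orbits on pairs. The action of $K_i$ on $K_i/K_{i-1}$ is primitive. This set is a block in a quotient of the original one, so $K_i$ has boundedly many orbits on its $5$-tuples. By Theorem~\ref{thm:klm} it is tame. Now apply Lemma~\ref{lemma:calculus}(c) along the chain.
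\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:low-degree}]
Call the representation $W$. If $m$ is bounded then so is $\dim W$, so let $m$ be large. Alternating groups are covered by Lemmas~\ref{lemma:perm} and~\ref{lemma:alternating}. In the other cases let $Y$ be the natural module.

\emph{Compact groups.} By Weyl's formula, the dimension is increasing in each coefficient $a_i$ of the highest weight $\sum_ia_i\varpi_i$. The representation with highest weight $\varpi_i$ has dimension greater than $m^j$ unless $i$ is bounded or, for $SU(m)$, $m-i$ is bounded. For fixed $a$ and $i$, the dimension for $a\varpi_i$ and for its dual grows like $m^{ai}$. So the nonzero coefficients are bounded too, and $W$ lies in a bounded tensor power of $\C\oplus Y\oplus Y^*$. The module $Y$ is tame, because its $2u$th moment is at most $(2u)^{2u}$. This is trivial if $m\le2u$, and otherwise the invariant tensors are spanned by pairings.

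\emph{Finite classical groups.} We prove by induction on $j$ that $W$ is tame if $\dim W\le2^{jm/4}$. The case $j=0$ is trivial. Regard $W$ as a nontrivial linear representation of the universal cover $\tilde S$. By Witt's lemma, a tuple of vectors and covectors of $Y$ is determined up to isometry by its linear relations and the values of the forms and pairings on it. The image of $\tilde S$ has bounded index in the isometry group, which is $GL(Y)$ in the linear case. So $Y$ and $Y^*$ are tame $\tilde S$-sets.

If $\tilde S$ is symplectic of characteristic $2$, consider its subgroup $O^+(Y)$. The coset space is an orbit in the affine space of quadratic forms that polarise to the symplectic form. An element has at most $\fix_Y$ fixed points there, so the coset space is tame. By Lemma~\ref{lemma:calculus} and Frobenius reciprocity, we may replace $\tilde S$ by $\Omega^+(Y)$ and $W$ by an irreducible constituent.

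Now let $Q$ be the unipotent radical of the stabiliser of a singular point, and let $L$ be the derived group of a Levi complement. Then $L$ is classical of the same type, with natural module $Y'$ of dimension at least $m-2$, and $Q/[Q,Q]$ is $Y'$ or its dual. Let $\omega$ be a nontrivial irreducible constituent of $W$ restricted to $Q$. There are two possibilities.
\begin{itemize}
\item $\omega$ is one-dimensional. It corresponds to a nonzero vector or covector of $Y'$. Its $L$-orbit has at least $2^{m/3}$ elements, and it is fixed by a classical subgroup $L'\le L$ of the same type with natural dimension at least $m-4$.
\item $\omega$ is not one-dimensional. Then $\tilde S$ is unitary or symplectic and $Q$ is a Heisenberg group. So $\omega$ has degree $|Y'|^{1/2}\ge2^{m/3}$ and is determined by its central character, which $L'=L$ fixes. The algebra $\End(\omega)$ has a basis indexed by $Y'$ that $L'$ permutes up to scalars. Hence the associated projective representation of $L'$ satisfies $|\chi_\omega|^2\le\fix_{Y'}$ and is tame.
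\end{itemize}
In both cases the $\omega$-isotypic part of $W$ is $L'$-invariant. It has the form $\omega\otimes W'$, where $W'$ is a projective representation of $L'$ and
\[
    \dim W'\le2^{-m/3}\dim W\le2^{(j-1)(m-4)/4}.
\]
An irreducible constituent $W''$ of $W'$ is tame by induction, so $\omega\otimes W''$ is a tame $L'$-subrepresentation of $W$. The group $L'$ has bounded index in the stabiliser of boundedly many vectors and covectors, so $\tilde S/L'$ is tame. By Frobenius reciprocity $W$ lies in $\Ind_{L'}^{\tilde S}(\omega\otimes W'')$, which is tame by Lemma~\ref{lemma:calculus}(c).
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABT} L. Ambrosio, E. Bru\`e and D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces. \emph{Adv. Math.} 339, 2018.
\bibitem{Asch} M. Aschbacher. On the maximal subgroups of the finite classical groups. \emph{Invent. Math.} 76, 1984.
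\bibitem{Bannai} E. Bannai. Spherical $t$-designs which are orbits of finite groups. \emph{J. Math. Soc. Japan} 36, 1984.
\bibitem{BR} A. Barvinok and M. Rudelson. When a system of real quadratic equations has a solution. \emph{Adv. Math.} 403, 2022.
\bibitem{BVB} A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under invariance and geometric stability. \emph{NeurIPS}, 2021.
\bibitem{CH} G. Cherlin and E. Hrushovski. \emph{Finite Structures with Few Types}. Princeton University Press, 2003.
\bibitem{Cohn} P. M. Cohn. On homomorphic images of special Jordan algebras. \emph{Canad. J. Math.} 6, 1954.
\bibitem{DGS} P. Delsarte, J. M. Goethals and J. J. Seidel. Spherical codes and designs. \emph{Geom. Dedicata} 6, 1977.
\bibitem{DDKT} M. D\'iaz, D. Drusvyatskiy, J. Kendrick and R. R. Thomas. Invariant kernels: rank stabilization and generalization across dimensions. arXiv:2502.01886, 2025.
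\bibitem{E} B. Elesedy. Provably strict generalisation benefit for invariance in kernel methods. \emph{NeurIPS}, 2021.
\bibitem{EZ} B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. \emph{ICML}, 2021.
\bibitem{GLS} D. Gorenstein, R. Lyons and R. Solomon. \emph{The Classification of the Finite Simple Groups, Number 3}. AMS, 1998.
\bibitem{GLT} R. M. Guralnick, M. Larsen and P. H. Tiep. Character levels and character bounds for finite classical groups. \emph{Invent. Math.} 235, 2024.
\bibitem{GT} R. M. Guralnick and P. H. Tiep. Decompositions of small tensor powers and Larsen's conjecture. \emph{Represent. Theory} 9, 2005.
\bibitem{HP} P. de la Harpe and C. Pache. Spherical designs and finite group representations (some results of E. Bannai). \emph{European J. Combin.} 25, 2004.
\bibitem{KLM} W. M. Kantor, M. W. Liebeck and H. D. Macpherson. $\aleph_0$-categorical structures smoothly approximated by finite substructures. \emph{Proc. London Math. Soc.} 59, 1989.
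\bibitem{LS} V. Landazuri and G. M. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. \emph{J. Algebra} 32, 1974.
\bibitem{MMM} S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. \emph{COLT}, 2021.
\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{Rasala} R. Rasala. On the minimal degrees of characters of $S_n$. \emph{J. Algebra} 45, 1977.
\bibitem{TJ} B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. \emph{NeurIPS}, 2023.
\bibitem{TW} B. Tahmasebi and M. Weber. Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279, 2026.
\end{thebibliography}

\end{document}
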